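# A Short Proof of the Maximum Principle for the Basic Distributed-Order Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed-order derivatives average fractional derivatives over their order. Ndaïrou and Torres stated a weak Pontryagin maximum principle for a free-endpoint problem governed by such a derivative, with $C^1$ data, piecewise continuous controls and piecewise smooth states. Under the same hypotheses, we obtain their optimality condition, adjoint equation and transversality condition from an exact formula for the increment of the cost. The state is never differentiated with respect to a perturbation, and the argument also shows that the Hamiltonian is maximized. One clause of the original statement is false and has to be corrected: the multiplier is continuous but need not be piecewise smooth. Its distributed-order integral is piecewise smooth, and the adjoint equation gives the derivative of that integral. Whenever a piecewise smooth multiplier exists, it is the one constructed here.

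**Keywords:** distributed-order derivatives; Pontryagin maximum principle; increment formula.

**MSC:** 26A33; 49K15.

## 1. Introduction

Derivatives of distributed order go back to Caputo [1]. They describe memory effects, such as ultraslow diffusion [2], that no single fractional order captures. Their calculus of variations was developed in [3], and numerical methods for the associated control problems appear in [4,5].

The result that concerns us is the weak maximum principle of Ndaïrou and Torres [6, Theorem 1]. Their argument has three stages. Continuity of the state under perturbations is drawn from a fractional Gronwall inequality. The state is then differentiated with respect to the perturbation parameter. Finally, fractional integration by parts and the fundamental lemma of the calculus of variations are applied. Their sequel [7] states a maximality condition for bounded measurable controls. It also differentiates the state, and it takes the adjoint equation from [6].

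Several points in [6] need attention. A mean value theorem replaces the distributed derivative by one of order $\bar\alpha$, which is then treated as a constant although it depends on time. The same step occurs in [7]. A limit of difference quotients is used before its existence is known. It is also assumed that the perturbed state equation and the adjoint equation have piecewise smooth solutions. For the adjoint equation this can fail for every order distribution (Example 1), so the regularity of the multiplier asserted in [6] is false. We prove the rest of that theorem without additional hypotheses.

Our proof defines the multiplier by an integral equation, obtains the exact increment of the cost by one use of Fubini's theorem, and inserts a smoothed needle variation. This removes the differentiability lemma, the linearized state equation, fractional integration by parts, the Mittag-Leffler series and the fundamental lemma. The tools that remain are Cauchy's formula, the Laplace transform and the contraction principle.

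These ingredients have a history. Increment formulas are due to Rozonoer [8] in classical control; see [9] for Caputo systems of one order. Needle variations come from [10] and exponentially weighted norms from [11]. The kernel that inverts the distributed derivative was found by Kochubei [2], and Kubica and Ryszewska [12] treated general weights. We derive it again in a few lines. Maximum principles for singular Volterra equations and for Caputo systems are proved in [13,14]. Those works do not require the competing states to be piecewise smooth, whereas [6] does. Our smoothing of the needle deals with that restriction.

Section 2 fixes notation and inverts the derivative. Sections 3.1 and 3.2 contain the proof. Section 3.3, on which the proof does not depend, compares our statement with that of [6]. Section 4 concludes.

## 2. Preliminaries

After a translation, the time interval is $[0,b]$, and $\|\cdot\|_q$ is the norm of $L^q(0,b)$. The class $PC$ consists of the functions with finitely many discontinuities and finite one-sided limits. We take them right-continuous on $[0,b)$ and left-continuous at $b$. The class $PC^1$ consists of their primitives, with derivatives understood in the same one-sided way.

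For an integrable kernel $\kappa$ and a bounded measurable function $g$, put
$$
(\kappa*g)(t)=\int_0^t\kappa(t-s)g(s)\,ds,\qquad (\kappa\star g)(t)=\int_t^b\kappa(s-t)g(s)\,ds .
$$
These functions are continuous, and they vanish at $0$ and at $b$, respectively. Fubini's theorem gives $\kappa_1\star(\kappa_2\star g)=(\kappa_1*\kappa_2)\star g$ and
$$
\int_0^b(\kappa\star g)\,h\,dt=\int_0^b g\,(\kappa*h)\,dt. \tag{1}
$$

Throughout, $\psi\ge0$ is continuous on $[0,1]$ and not identically zero. Set
$$
k(t)=\int_0^1\frac{\psi(\alpha)\,t^{-\alpha}}{\Gamma(1-\alpha)}\,d\alpha,\qquad m(p)=\int_0^1\psi(\alpha)\,p^\alpha\,d\alpha .
$$
By Tonelli's theorem, $k$ has Laplace transform $m(p)/p$ for $p>0$. In particular, it is locally integrable.

**Definition 1** (See [1,2]). The distributed-order Caputo derivative of $x\in PC^1$, and the right Riemann–Liouville integral and derivative of a continuous $\lambda$, are
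$$
{}^C\mathbb D^{\psi}_{0^+}x=\int_0^1\psi(\alpha)\,{}^CD^\alpha_{0^+}x\,d\alpha=k*x',
$$
$$
\mathbb I^{1-\psi}_{b^-}\lambda=\int_0^1\psi(\alpha)\,I^{1-\alpha}_{b^-}\lambda\,d\alpha=k\star\lambda,\qquad
\mathbb D^{\psi}_{b^-}\lambda=-\frac{d}{dt}\,\mathbb I^{1-\psi}_{b^-}\lambda .
$$

In [6], the last derivative is taken under the integral over $\alpha$. For $\lambda\in PC^1$ this makes no difference: writing $\lambda=\lambda(b)-1\star\lambda'$, one finds in both cases
$$
\mathbb D^{\psi}_{b^-}\lambda(t)=\lambda(b)\,k(b-t)-(k\star\lambda')(t),\qquad t<b. \tag{2}
$$
Proposition 1 gives the corresponding comparison for our multiplier.

**Lemma 1** (Inverse kernel; see [2,12]). *Fix $\sigma\in(0,1)$ with $\psi(\sigma)>0$. There is a function $\ell$ on $(0,\infty)$ with Laplace transform $1/m$ such that*
$$
0\le\ell(t)\le Ct^{\sigma-1},\qquad k*\ell=1\ \text{ a.e.}
$$

*Proof.* Let $p=re^{i\theta}$ with $r>0$ and $|\theta|\le\pi$. Since $\cos((\alpha-\frac12)\theta)\ge\sin\pi\alpha$, there is $c>0$ such that
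$$
|m(p)|\ge\operatorname{Re}\big(e^{-i\theta/2}m(p)\big)\ge\int_0^1\psi(\alpha)\,r^\alpha\sin\pi\alpha\,d\alpha\ge c\,r^\sigma. \tag{3}
$$
For the last inequality, keep only $\alpha\le\sigma$ if $r\le1$, and only $\alpha\ge\sigma$ if $r\ge1$.

Apply Cauchy's formula to $G=1/m$ on a keyhole contour around the negative axis. By (3), the contributions of the small and large circles tend to zero. The values of $G$ on the two edges are conjugate, so
$$
G(p)=\frac1\pi\int_0^\infty\frac{\operatorname{Im}G(re^{-i\pi})}{p+r}\,dr,\qquad p>0 .
$$
Thus $G$ is the Laplace transform of
$$
\ell(t)=\frac1\pi\int_0^\infty e^{-rt}\operatorname{Im}G(re^{-i\pi})\,dr. \tag{4}
$$
We have $\ell\ge0$ because $\operatorname{Im}m(re^{-i\pi})<0$, and (3) gives $\ell(t)\le\Gamma(1-\sigma)t^{\sigma-1}/(\pi c)$. Finally, $k*\ell$ has Laplace transform $1/p$, so it equals $1$ almost everywhere. ∎

## 3. Main Results

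Let $L,f\in C^1([0,b]\times\mathbb R\times\mathbb R)$. The problem posed in [6] is
$$
\begin{gathered}
J[x,u]=\int_0^bL(t,x(t),u(t))\,dt\longrightarrow\max,\\
{}^C\mathbb D^{\psi}_{0^+}x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad x\in PC^1,\quad u\in PC .
\end{gathered}\tag{BP}
$$
Convolving the state equation with $\ell$, and letting $t\to0$ in it, we see that every admissible pair satisfies
$$
x=x_0+\ell*f(\cdot,x,u),\qquad f(0,x_0,u(0))=0. \tag{5}
$$

### 3.1. The integral equation

One contraction estimate provides both the multiplier and the competing states.

**Lemma 2.** *Let $M>0$ and $y_0\in\mathbb R$. Let $F(t,y)$ be measurable in $t$ and $M$-Lipschitz in $y$, with $F(\cdot,0)$ bounded.*

(i) *The equation $y=y_0+\ell*F(\cdot,y)$ has exactly one continuous solution. The same holds with $\star$ in place of $*$.*

(ii) *If $y,z$ are bounded and measurable and $|y|\le z+M\ell*|y|$, then $\|y\|_q\le C_M\|z\|_q$ for $q=1,\infty$.*

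(iii) *If $F$ is also $M$-Lipschitz in $t$ and $F(0,y_0)=0$, then the solution of $y=y_0+\ell*F(\cdot,y)$ is $C^1$ and satisfies ${}^C\mathbb D^\psi_{0^+}y=F(\cdot,y)$.*

*Proof.* Choose $\gamma>0$ with $m(\gamma)\ge2M$. In the norms $\|e^{-\gamma t}y\|_q$, the operator $y\mapsto M\ell*y$ has norm at most
$$
M\int_0^\infty e^{-\gamma t}\ell(t)\,dt=\frac{M}{m(\gamma)}\le\frac12 .
$$
This gives (ii) with $C_M=2e^{\gamma b}$, and (i) by the contraction principle. For $\star$, reverse time.

For (iii), put $g=F(\cdot,y)$, and extend $y$ and $g$ to $t<0$ by their initial values $y_0$ and $0$. For $\delta>0$, write $\Delta h=h-h(\cdot-\delta)$. Then $\Delta y=\ell*\Delta g$ and $|\Delta g|\le M\delta+M|\Delta y|$, so $\|\Delta y\|_\infty=O(\delta)$ by (ii). Hence $g$ is Lipschitz, and $g=1*g'$ with $g'$ bounded. It follows that $y=y_0+1*(\ell*g')$. Thus $y'=\ell*g'$ is continuous, and $k*y'=1*g'=g$. ∎

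### 3.2. The maximum principle

A superscript $*$ on a partial derivative means evaluation at $(t,x^*(t),u^*(t))$.

**Theorem 1** (Maximum principle for (BP)). *Let $(x^*,u^*)$ be optimal for (BP). There is exactly one continuous function $\lambda$ with $\mathbb I^{1-\psi}_{b^-}\lambda\in PC^1$ that satisfies*

- *the adjoint equation*
$$
\mathbb D^{\psi}_{b^-}\lambda(t)=L_x^*(t)+\lambda(t)f_x^*(t),\qquad t\in[0,b]; \tag{6}
$$
- *the transversality condition*
$$
\mathbb I^{1-\psi}_{b^-}\lambda(b)=0. \tag{7}
$$

*Put $H(t,x,u)=L(t,x,u)+\lambda(t)f(t,x,u)$. For every $t\in[0,b]$, the value $u^*(t)$ maximizes $H(t,x^*(t),\cdot)$ over $\mathbb R$. In particular, $\lambda$ satisfies*

- *the optimality condition*
$$
L_u^*(t)+\lambda(t)f_u^*(t)=0,\qquad t\in[0,b]. \tag{8}
$$

*Proof.* **Step 1: the multiplier.** The conditions imposed on $\lambda$ say exactly that $k\star\lambda=1\star(L_x^*+\lambda f_x^*)$. This is equivalent to
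$$
\lambda=\ell\star(L_x^*+\lambda f_x^*). \tag{9}
$$
Indeed, apply $\ell\star$ and differentiate to obtain (9), and apply $k\star$ to return. By Lemma 2(i), equation (9) has exactly one continuous solution.

**Step 2: the increment of the cost.** Let $(x,u)$ be admissible, and put $\varphi=f(\cdot,x,u)-f(\cdot,x^*,u^*)$. By (5) and (9), we have $x-x^*=\ell*\varphi$ and $\lambda=\ell\star H_x^*$. So (1) gives
$$
\int_0^b\lambda\,\varphi\,dt=\int_0^bH_x^*\,(x-x^*)\,dt .
$$
Substituting $L=H-\lambda f$ in $J$ and using the mean value theorem in the state variable, we obtain
$$
\begin{aligned}
J[x,u]-J[x^*,u^*]={}&\int_0^b\big[H(t,x^*,u)-H(t,x^*,u^*)\big]\,dt\\
&+\int_0^b\big[H_x(t,\xi,u)-H_x^*\big](x-x^*)\,dt,
\end{aligned}\tag{10}
$$
where $\xi(t)$ lies between $x^*(t)$ and $x(t)$.

**Step 3: an admissible needle.** Fix $\tau\in(0,b)$, $v\in\mathbb R$ and $R>\max\{\|x^*\|_\infty,\|u^*\|_\infty,|v|\}$. Let $M>0$ be a Lipschitz constant of $f$ on $Q=[0,b]\times[-R,R]^2$, and let $P$ be the nearest-point projection onto $[-R,R]$.

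For small $\epsilon>0$, let $w_\epsilon$ equal $v$ on $[\tau,\tau+\epsilon)$ and $u^*$ elsewhere. Let $u_\epsilon$ be the piecewise linear interpolant of $w_\epsilon$ on a partition of $[0,b]$ so fine that $\|u_\epsilon-w_\epsilon\|_1\le\epsilon^2$. Then $u_\epsilon$ is Lipschitz, $|u_\epsilon|\le R$, and $u_\epsilon(0)=u^*(0)$. By Lemma 2(i), (iii) and the second identity in (5), the equation
$$
x_\epsilon=x_0+\ell*f(\cdot,Px_\epsilon,u_\epsilon)
$$
has a $C^1$ solution, and ${}^C\mathbb D^\psi_{0^+}x_\epsilon=f(\cdot,Px_\epsilon,u_\epsilon)$.

Put $y=|x_\epsilon-x^*|$ and $d=|u_\epsilon-u^*|$, so that $y\le M\ell*d+M\ell*y$. Since $\|d\|_1=O(\epsilon)$, we have $\|\ell*d\|_1=O(\epsilon)$. Splitting the kernel at $\epsilon$ also gives
$$
\|\ell*d\|_\infty\le2R\int_0^\epsilon\ell(s)\,ds+C\epsilon^{\sigma-1}\|d\|_1=O(\epsilon^\sigma).
$$
Lemma 2(ii) now yields
$$
\|y\|_1=O(\epsilon),\qquad\|y\|_\infty=O(\epsilon^\sigma). \tag{11}
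$$
For small $\epsilon$, therefore, $Px_\epsilon=x_\epsilon$ and the pair $(x_\epsilon,u_\epsilon)$ is admissible.

**Step 4: the limit.** Insert this pair in (10). The function $H_x$ is bounded and uniformly continuous on $Q$. Hence, for each $\eta>0$, there is $C_\eta$, independent of $\epsilon$, with
$$
|H_x(t,\xi,u_\epsilon)-H_x^*|\le\eta+C_\eta(y+d).
$$
The second integral in (10) is thus bounded in absolute value by
$$
\eta\|y\|_1+C_\eta\|y\|_\infty\big(\|y\|_1+\|d\|_1\big).
$$
By (11), and because $\eta$ is arbitrary, that integral is $o(\epsilon)$. In the first integral, replacing $u_\epsilon$ by $w_\epsilon$ costs $O(\epsilon^2)$. Optimality then gives
$$
\int_\tau^{\tau+\epsilon}\big[H(t,x^*(t),v)-H(t,x^*(t),u^*(t))\big]\,dt\le o(\epsilon).
$$
Dividing by $\epsilon$ and letting $\epsilon\to0$, we get $H(\tau,x^*(\tau),v)\le H(\tau,x^*(\tau),u^*(\tau))$. One-sided continuity extends this to $\tau=0$ and $\tau=b$. As $v$ was arbitrary, $u^*(\tau)$ is a maximizer, and (8) follows. ∎

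**Remark 1.** The proof applies unchanged to vector-valued states and controls. One reads $\lambda f$ as a scalar product and replaces $[-R,R]$ by a closed Euclidean ball.

### 3.3. Regularity of the multiplier

Suppose that some $\mu\in PC^1$ solves (6) on $[0,b)$. Then $k\star\mu$ belongs to $PC^1$ and vanishes at $b$, so $\mu=\lambda$ by uniqueness. Theorem 1 therefore gives the conclusion of [6, Theorem 1] as printed whenever the adjoint equation has a $PC^1$ solution. Otherwise the printed conclusion is false, and this does happen.

**Example 1.** Take any $\psi$, with $L=x$, $f=-u^2$ and $x_0=0$. By (5), every admissible state is $x=-\ell*u^2\le0$, so the pair $(0,0)$ is optimal. The adjoint equation is $\mathbb D^\psi_{b^-}\lambda=1$, and (9) gives $\lambda(b)=0$. If $\lambda$ were in $PC^1$, then (2) would give $1=-(k\star\lambda')(t)$ for $t<b$. This is impossible, because the right-hand side tends to $0$ as $t\to b$.

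Allowing an unbounded derivative near finitely many points does not repair the statement.

**Example 2.** Let $\psi$ be supported in $[\frac14,\frac13]$. Let $\mu$ be a nowhere differentiable $\frac12$-Hölder function on $[0,b]$ with $\mu(b)=0$, extended by zero to the right. For $0<\alpha<\frac12$, Marchaud's formula [15, §13] reads
$$
D^\alpha_{b^-}\mu(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{\mu(t)-\mu(t+s)}{s^{1+\alpha}}\,ds .
$$
This is jointly continuous in $(\alpha,t)$, so $g=\mathbb D^\psi_{b^-}\mu$ is continuous. Extend $g$ continuously to $\mathbb R$, and take $f=0$, $x_0=0$ and the $C^1$ function $L=\int_t^{t+x}g(s)\,ds-u^2$. The only admissible state is $0$, so $(0,0)$ is optimal, and $L_x^*=g$. The multiplier is $\mu$.

Finally, we check that (6) also holds on $[0,b)$ when one first differentiates at each order and then integrates over the orders, as in [6]. The integral is understood as improper at the highest order. The following result applies with $g=H_x^*$.

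**Proposition 1.** *Let $g\in PC$, $\lambda=\ell\star g$ and $\alpha_0=\sup\{\alpha:\psi(\alpha)>0\}$. Then $D^\alpha_{b^-}\lambda$ exists for $0\le\alpha<\alpha_0$, and*
$$
\lim_{\beta\uparrow\alpha_0}\int_0^\beta\psi(\alpha)\,D^\alpha_{b^-}\lambda(t)\,d\alpha=g(t),\qquad t\in[0,b).
$$

*Proof.* Given $\beta<\alpha_0$, choose $\sigma\in(\beta,1)$ with $\psi(\sigma)>0$. For $0\le\alpha\le\beta$, (3) gives $|p^\alpha/m(p)|\le|p|^{\alpha-\sigma}/c$. The contour argument of Lemma 1 therefore applies to $G(p)=p^\alpha/m(p)$. Formula (4) produces a kernel $\ell_\alpha$ with this Laplace transform, and $|\ell_\alpha(s)|\le Cs^{\sigma-\alpha-1}$ uniformly in $\alpha\le\beta$.

Comparing transforms gives $\frac{s^{-\alpha}}{\Gamma(1-\alpha)}*\ell=1*\ell_\alpha$. Hence $I^{1-\alpha}_{b^-}\lambda=1\star(\ell_\alpha\star g)$ and $D^\alpha_{b^-}\lambda=\ell_\alpha\star g$. By Fubini's theorem, the integral in the statement equals $(E_\beta\star g)(t)$, where $E_\beta=\int_0^\beta\psi(\alpha)\ell_\alpha\,d\alpha$.

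The kernel $E_\beta$ is nonnegative by (4). Indeed, at $p=re^{-i\pi}$,
$$
|m(p)|^2\operatorname{Im}\int_0^\beta\frac{\psi(\alpha)p^\alpha}{m(p)}\,d\alpha
=\int_0^\beta\!\!\int_\beta^1\psi(\alpha)\psi(\alpha')\,r^{\alpha+\alpha'}\sin\pi(\alpha'-\alpha)\,d\alpha'\,d\alpha\ge0,
$$
since the part with $\alpha'\le\beta$ cancels by antisymmetry.

For each $p>0$, the Laplace transform of $E_\beta$ is $m(p)^{-1}\int_0^\beta\psi(\alpha)p^\alpha\,d\alpha$, which tends to $1$ as $\beta\uparrow\alpha_0$. Take $p=1$ and $p=2$. The positive measures $e^{-s}E_\beta(s)\,ds$ then have mass tending to $1$, while their integrals of $1-e^{-s}$ tend to $0$. So they concentrate at $s=0$. Integrating against them the bounded function $e^sg(t+s)\mathbf 1_{\{s<b-t\}}$, which is right-continuous at $0$, gives $(E_\beta\star g)(t)\to g(t)$. ∎

## 4. Conclusion

Once the distributed derivative is inverted, the necessary conditions for (BP) follow from one contraction estimate and the identity (10). The argument also yields existence and uniqueness of the multiplier and maximality of the Hamiltonian. Piecewise smoothness holds for $\mathbb I^{1-\psi}_{b^-}\lambda$, but in general not for $\lambda$. Terminal constraints are not covered here, since the needle of Step 3 need not preserve them.
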